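\documentclass{article}

\usepackage{amsfonts,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\covol}{covol}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On phase retrieval of entire functions\\ from unstructured sampling sets}
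\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wellershoff showed that an entire function of exponential type $\kappa$ is determined, among second order entire functions, by its modulus on a sufficiently dense set containing suitable sequences on two parallel rays. We remove the need for collinear points. It suffices that the set stays away from equidistant parallel lines of spacing at least $\pi/(2\kappa)$ on a sparse collection of bounded patches. These patches may be of the order of $\sqrt{\abs{z}/\kappa}$ apart, and this order is optimal. We deduce a covering theorem with the sharp radius $\pi/(4\kappa)$, a perturbation theorem with the sharp bound $\pi/(8\kappa)$, and a necessary and sufficient condition for all lattices and all uniformly recurrent sets. The method applies to functions of any finite order. In particular, every set $\Lambda$ with $\limsup_{z\to\infty}\abs{z}\dist(z,\Lambda)<1/4$ does Gabor phase retrieval in all of $L^2(\bbR)$, and $1/4$ cannot be increased.
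\end{abstract}

\paragraph{Keywords} Phase retrieval, Gabor transform, entire functions, exponential type, irregular sampling, covering radius

\section{Introduction}

This paper asks which sets $\Lambda\subset\bbC$ allow an entire function $g$ to be identified from the numbers $\abs{g(\lambda)}$, $\lambda\in\Lambda$. A constant factor of modulus one is invisible in these data. We therefore write $f\sim g$ if $f=\rme^{\rmi\alpha}g$ for some $\alpha\in\bbR$, and aim to identify $g$ up to this relation.

The question is motivated by \emph{Gabor phase retrieval}, in which a signal $f\in L^2(\bbR)$ is observed through samples of $\abs{\calG f}$, where
\[
\calG f(x,y):=2^{1/4}\int_\bbR f(t)\rme^{-\pi(t-x)^2-2\pi\rmi ty}\dd t .
\]
The two problems are linked by the Bargmann transform (Section~\ref{sec:Fock}).

There is one evident obstruction to uniqueness. Call a set $z_0+\rme^{\rmi\theta}(d\bbZ+\rmi\bbR)$ a \emph{grating} of spacing $d>0$, and a \emph{$\kappa$-grating} if $2\kappa d\ge\pi$. The $\kappa$-gratings are exactly the zero sets of
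\begin{equation}\label{eq:cos}
\abs{\cos(cz+\beta/2)}^2-\abs{\sin(cz+\beta/2)}^2=\cos(2\Re(cz)+\beta),
\end{equation}
where $0<\abs{c}\le\kappa$ and $\beta\in\bbR$. So no subset of a $\kappa$-grating determines all functions of exponential type $\kappa$. We show that every failure of uniqueness on a set of positive lower density looks locally like this one.

\subsection{Overview of the literature}

The counterexamples \eqref{eq:cos} are due to Alaifari and Wellershoff \cite{AW}. They rule out every lattice as a uniqueness set for Gabor phase retrieval in $L^2(\bbR)$. Individual signals can nevertheless be determined by lattice samples, as was shown for the Gaussian in \cite{ABSW}.

The work closest to ours is \cite{W}. Its main result \cite[Theorem~5]{W} concerns a function $g$ of exponential type $\kappa$, an entire function $f$ of lower type $\underline\tau$ with respect to the order two, and a uniformly discrete set $\Lambda$ with $D^-(\Lambda)>2\underline\tau/\pi$. It concludes $f\sim g$ from $\abs f=\abs g$ on $\Lambda$, provided that $\Lambda$ contains two sufficiently dense sequences on parallel rays less than $\pi/(2\kappa)$ apart. The rays are dispensed with when $g$ has finitely many zeroes, and the resulting condition for lattices is shown to be sharp in the rectangular case. The ray hypothesis can be destroyed by an arbitrarily small perturbation of $\Lambda$. Moreover, a fixed uniformly discrete set satisfies it only for a bounded range of $\kappa$.

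Several kinds of uniqueness sets are known for the whole of $L^2(\bbR)$: square-root lattices \cite{GL,CLS}, unions of rapidly shrinking triangles \cite{GLR}, and the uniformly discrete sets recently obtained by a probabilistic construction in \cite{DGLT}. These are sets of a special form. Our aim is a criterion which can be tested on an arbitrary given set.

The model for such a criterion is Beurling's theorem that a set of covering radius $\rho$ samples the bounded functions with spectrum in a ball of radius $\sigma$ whenever $\sigma\rho<\pi/2$ \cite{Beurling,OU}. It does not apply to $\abs f^2-\abs g^2$, which may grow exponentially. For unbounded functions of exponential type in several variables, sufficiently fine nets are uniqueness sets by the work of Logvinenko and Favorov \cite{Log,LF}. Together with Theorem~\ref{thm:Earl} below, results of that kind give phase retrieval when $\kappa\rho$ is small enough, which includes $\kappa=0$. To our knowledge, the sharp constant is new, as is the criterion below, which places no restriction on the size of $\kappa\rho$.

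\subsection{Main results}

Fix $\kappa\ge0$ and let $R,\delta>0$. We call $w\in\bbC$ an \emph{$(R,\delta)$-defect} of $\Lambda$ if
\[
\text{for every $\kappa$-grating $L$, some $\lambda\in\Lambda\cap B_R(w)$ has $\dist(\lambda,L)\ge\delta$.}
\]
Let $S_{R,\delta}(\Lambda)$ be the set of these defects. Our hypothesis is that
\begin{equation}\label{eq:D}\tag{D}
\limsup_{z\to\infty}\frac{\kappa\cdot\dist(z,S_{R,\delta}(\Lambda))^2}{\abs z}<1\qquad\text{for some }R,\delta>0 .
\end{equation}
The remaining notation is explained in Section~\ref{sec:Notation}.

\begin{theorem}[Main theorem; cf.~Theorem~\ref{thm:Main}]\label{thm:Intro}
Let $f$ be entire with $\underline\tau(f)<\infty$, and let $g$ be entire of exponential type at most $\kappa$. Let $\Lambda\subset\bbC$ be uniformly discrete with $D^-(\Lambda)>2\underline\tau(f)/\pi$. If $\Lambda$ satisfies \eqref{eq:D}, then
\[
f\sim g\iff\abs f=\abs g\text{ on }\Lambda .
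\]
\end{theorem}

The full version, Theorem~\ref{thm:Main}, also contains the two-ray theorem (see Remark~\ref{rem:Rays}). In Section~\ref{sec:Geometry}, we verify \eqref{eq:D} in each of the following cases.
\begin{itemize}
\item $\kappa=0$, with no condition on the shape of $\Lambda$.
\item The covering radius of $\Lambda$ is less than $\pi/(4\kappa)$.
\item $\Lambda$ is a lattice, or any uniformly recurrent set, and lies in no $\kappa$-grating. For these sets the condition is necessary and sufficient.
\item $\Lambda$ arises from such a lattice by moving each point, in any way, by at most $\epsilon<\pi/(8\kappa)$.
\item $\Lambda$ contains a sparse collection of uniformly nondegenerate triangles of diameter at most $\ell<\pi/(2\kappa)$.
\end{itemize}
The constants $\pi/(4\kappa)$ and $\pi/(8\kappa)$ are best possible, and the theorem becomes false if the number $1$ in \eqref{eq:D} is replaced by $206$ (Section~\ref{sec:Sharp}).

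The covering theorem holds for functions of every finite order (Theorem~\ref{thm:Cover}). For the order two, it gives a result without any restriction on the signal.

\begin{theorem}[Cf.~Corollary~\ref{cor:Gabor} and Proposition~\ref{prop:Sharp}]
Suppose that $\Lambda\subset\bbR^2$ satisfies $\limsup_{z\to\infty}\abs z\dist(z,\Lambda)<1/4$. If $f,g\in L^2(\bbR)$ and $\abs{\calG f}=\abs{\calG g}$ on $\Lambda$, then $f\sim g$. This fails for every constant larger than $1/4$.
\end{theorem}

The idea of the proof is to look at $\abs f^2-\abs g^2$ near the points at which a weighted version of it is largest. A Phragm\'en--Lindel\"of estimate in a slit domain shows that its normalised limits there are bandlimited, with no loss in the bandwidth. A Wronskian argument then identifies these limits as constants or as the cosines \eqref{eq:cos}. The choice of points is inspired by the Wiman--Valiron method \cite{Hayman}, and the use of limits of translates goes back to Beurling \cite{Beurling}. Wronskians and noncollinear triples were used for phase retrieval in \cite{GLR}. The reduction from the order two to exponential type is taken from \cite{W}.

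\subsection{Preliminaries on the Fock space}\label{sec:Fock}

The Fock space $\calF^2(\bbC)$ consists of the entire functions which are square integrable against $\rme^{-\pi\abs z^2}$. The Bargmann transform is a unitary map $\calB:L^2(\bbR)\to\calF^2(\bbC)$ with
\begin{equation}\label{eq:Bargmann}
\abs{\calG f(x,y)}=\abs{\calB f(x-\rmi y)}\,\rme^{-\frac\pi2(x^2+y^2)},\qquad
\abs{\calB f(z)}\le\lVert f\rVert_{L^2}\,\rme^{\frac\pi2\abs z^2};
\end{equation}
see \cite[Section~3.4]{Groechenig}. We identify $\bbR^2$ with $\bbC$. All our conditions on $\Lambda$ are invariant under complex conjugation, so the sign in \eqref{eq:Bargmann} plays no role.

\subsection{Auxiliary results on holomorphic functions}

We use the following extension, due to Wellershoff, of a theorem of Earl.

\begin{theorem}[{\cite[Corollary~1]{W}}]\label{thm:Earl}
Let $f$ be entire with $\underline\tau(f)<\infty$, let $g$ be entire of exponential type at most $\kappa$, and let $\Lambda$ be uniformly discrete with $D^-(\Lambda)>2\underline\tau(f)/\pi$. If $\abs f\le\abs g$ on $\Lambda$, then $f$ is of exponential type at most $\kappa$.
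\end{theorem}

We also need two classical facts; see \cite[Lectures~6, 8 and~11]{Levin}.
\begin{enumerate}
\item[(F1)] \emph{Phragm\'en--Lindel\"of principle.} Let $h$ be holomorphic in the strip $0<\Re\nu<\pi/2$, with $\log\abs{h(\nu)}\le C\rme^{\abs{\Im\nu}}$. If $\limsup\abs h\le1$ at every finite boundary point, then $\abs h\le1$. (The critical growth for this strip is $\rme^{2\abs{\Im\nu}}$.)
\item[(F2)] \emph{Finiteness of the indicator.} If $h\ne0$ is entire, $p>0$ and $\abs{h(t)}\le C\rme^{C\abs t^p}$, then $\limsup_{t\to+\infty}t^{-p}\log\abs{h(t)}>-\infty$.
\end{enumerate}

\subsection{Notation and terminology}\label{sec:Notation}

We write $B_r(w)$ for the open disc with centre $w$ and radius $r$, and $B_r:=B_r(0)$. The function $\Log$ and all fractional powers are principal branches.

A set $\Lambda$ is \emph{uniformly discrete} if the distances between its points are bounded away from zero. It is \emph{relatively dense} if $\dist(\cdot,\Lambda)$ is bounded. Its \emph{lower Beurling density} and its \emph{covering radius at infinity} are
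\[
D^-(\Lambda):=\liminf_{r\to\infty}\inf_{w\in\bbC}\frac{\#(\Lambda\cap B_r(w))}{\pi r^2},\qquad
\rho(\Lambda):=\limsup_{z\to\infty}\dist(z,\Lambda).
\]
Sets of positive lower density are relatively dense. We call $\Lambda$ \emph{uniformly recurrent} if, for all $R,\epsilon>0$, the points $w$ with $(\Lambda\cap B_R)+w\subset\Lambda+B_\epsilon$ form a relatively dense set. Shifted lattices and periodic sets are examples.

For an entire function $f$, put $M_f(r):=\max_{\abs z=r}\abs{f(z)}$ and
\[
\underline\tau(f):=\liminf_{r\to\infty}r^{-2}\log^+M_f(r).
\]
For $p>0$ and $\kappa\ge0$, let $\calE_{p,\kappa}$ be the space of entire functions $f$ with $\limsup_{r\to\infty} r^{-p}\log^+M_f(r)\le\kappa$. Thus $\calE_\kappa:=\calE_{1,\kappa}$ consists of the functions of exponential type at most $\kappa$.

To two holomorphic functions $F,G$ we attach the kernel and the Wronskian
\[
K_{F,G}(z,w):=F(z)\overline{F(w)}-G(z)\overline{G(w)},\qquad W_{F,G}:=FG'-GF'.
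\]
If $v=\abs F^2-\abs G^2$ and $\partial,\overline\partial$ are the Wirtinger derivatives, expanding both sides gives
\begin{equation}\label{eq:Wronskian}
\abs{W_{F,G}}^2=\abs{\partial v}^2-v\,\partial\overline\partial v .
\end{equation}

\section{Main results}

\subsection{The local shape of a difference of squared moduli}

We start with an estimate which transfers a bound on the diagonal to points off the diagonal. It is written in logarithmic coordinates so that it applies to every order $p$. The sharp constants of this paper come from the fact that the same $\kappa$ appears in its hypothesis and in its conclusion.

\begin{lemma}\label{lem:Slit}
Let $\kappa\ge0$ and $\sigma\in\bbR$. Let $\Phi(a,b)$ be an entire function of $(a,\overline b)\in\bbC^2$ with
\[
\abs{\Phi(a,b)}\le\exp\big(\kappa\abs{\rme^a}+\kappa\abs{\rme^b}\big),\qquad
\abs{\Phi(a,a)}\le\exp\big(\sigma\abs{\rme^a}\big).
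\]
Then, whenever $\abs{\Im(a-b)}<\pi$,
\[
\abs{\Phi(a,b)}\le\exp\Big(\kappa\abs{\rme^a-\rme^b}+\sigma\Re\rme^{(a+\overline b)/2}\Big).
\]
\end{lemma}

\begin{proof}
Fix $a_0,b_0$ with $\abs{\Im(a_0-b_0)}<\pi$, and put $\zeta:=\rme^{a_0}$, $\omega:=\rme^{b_0}$. The function $\overline{\Phi(b,a)}$ satisfies the same hypotheses as $\Phi$. By this symmetry and by continuity, we may assume $\abs\zeta>\abs\omega$. Define
\[
\rme^{\rmi\theta}:=\frac{\zeta-\omega}{\abs{\zeta-\omega}},\qquad
d:=\frac{\abs\zeta^2-\abs\omega^2}{2\abs{\zeta-\omega}}>0,\qquad
t_0:=\rme^{-\rmi\theta}\zeta-d .
\]
Then
\[
2\Re t_0=\abs{\zeta-\omega},\qquad\zeta=\rme^{\rmi\theta}(d+t_0),\qquad\omega=\rme^{\rmi\theta}(d-\overline{t_0}).
\]
Since $d^2-t_0^2=\zeta\overline\omega\notin(-\infty,0]$, the point $t_0$ lies in the slit half-plane
\[
\Omega:=\{t\in\bbC:\Re t>0\}\setminus[d,\infty).
\]
For $t\in\Omega\cup\rmi\bbR$, let
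\[
a(t):=\rmi\theta+\Log(d+t),\qquad b(t):=\rmi\theta+\Log(d-\overline t).
\]
Choose the representative of $\theta$ modulo $2\pi$ for which $a(t_0)=a_0$. The numbers $d+t$ and $d-\overline t$ have the same imaginary part and avoid $(-\infty,0]$, so $\abs{\Im(a(t)-b(t))}<\pi$. As $b(t_0)-b_0\in2\pi\rmi\bbZ$, this forces $b(t_0)=b_0$.

The functions
\[
q(t):=\rme^{(a(t)+\overline{b(t)})/2},\qquad h(t):=\Phi(a(t),b(t))\,\rme^{-\sigma q(t)-2\kappa t}
\]
are holomorphic in $\Omega$. We have $q(t)^2=d^2-t^2$ and $\log\abs{h(t)}\le C(1+\abs t)$.

If $t\in\rmi\bbR$, then $a(t)=b(t)$ and $q(t)=\abs{\rme^{a(t)}}$. The second hypothesis therefore gives $\abs{h(t)}\le1$. If $t$ tends to a point $x\in[d,\infty)$, then $q(t)^2\to d^2-x^2\le0$, so that $\Re q(t)\to0$. At the same time,
\[
\abs{\rme^{a(t)}}+\abs{\rme^{b(t)}}\to(x+d)+(x-d)=2x .
\]
The first hypothesis therefore gives $\limsup_{t\to x}\abs{h(t)}\le1$.

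The map $\nu\mapsto d\sin\nu$ takes the strip $0<\Re\nu<\pi/2$ conformally onto $\Omega$. Applying (F1) to $h(d\sin\nu)$ yields $\abs{h(t_0)}\le1$, which is the claim.
\end{proof}

Next, we find points near which the kernel of $f$ and $g$ can be normalised.

\begin{proposition}\label{prop:Peaks}
Let $f,g\in\calE_{p,\kappa}$ with $f\not\sim g$. Then there are points $z_n$ with $s_n:=\abs{z_n}^p\to\infty$, and zero-free holomorphic functions $e_n$ on $B_{s_n}$, with the following property. For $\zeta\in B_{s_n}$, put
\[
\psi_n(\zeta):=z_n(1+\zeta/s_n)^{1/p},\qquad F_n:=e_n\cdot(f\circ\psi_n),\qquad G_n:=e_n\cdot(g\circ\psi_n).
\]
Then $V_n:=K_{F_n,G_n}$ satisfies $\abs{V_n(0,0)}=1$ and
\begin{equation}\label{eq:Peak}
\abs[\big]{V_n(\sqrt{s_n}\,\xi+\zeta,\sqrt{s_n}\,\xi+\omega)}\le\exp\big(\kappa\abs{\zeta-\omega}+\kappa(\Im\xi)^2+o(1)\big)
\end{equation}
as $n\to\infty$, uniformly for $(\xi,\zeta,\omega)$ in compact subsets of $\bbC^3$.
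\end{proposition}

\begin{proof}
Write $K:=K_{f,g}$ and $u(z):=K(z,z)$. Since $f\not\sim g$, the function $u$ does not vanish identically. Put
\[
\sigma:=\limsup_{z\to\infty}\abs z^{-p}\log\abs{u(z)}\le2\kappa .
\]
Choose $z_*\neq0$ with $u(z_*)\ne0$. Applying (F2) to $t\mapsto K(tz_*,\overline tz_*)$ shows that $\sigma>-\infty$.

Fix $n\in\bbN$, and let $\epsilon:=1/n$, $\sigma_n:=\sigma+\epsilon$ and $\kappa_n:=\kappa+4\epsilon$. There is a constant $C_\epsilon$ with
\[
\abs{K(z,w)}\le C_\epsilon\exp\big((\kappa+\epsilon)(\abs z^p+\abs w^p)\big),\qquad z,w\in\bbC .
\]
For $N>0$, define
\[
M(N):=\max_{z\in\bbC}\,\abs{u(z)}\,\abs z^{pN}\rme^{-\sigma_n\abs z^p}.
\]
The maximum exists because the function on the right tends to zero at infinity. There are arbitrarily large $z$ with $\abs{u(z)}\ge\rme^{(\sigma-\epsilon)\abs z^p}$. Testing the maximum at such a point, with $N=\epsilon\abs z^p$, shows that
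\begin{equation}\label{eq:MN}
M(N)\ge\Big(\frac N{\rme^2\epsilon}\Big)^N
\end{equation}
for arbitrarily large $N$. On the disc $\abs z\le n$, the function being maximised is $O(n^{pN})$ as $N\to\infty$. We may therefore fix $N$ such that \eqref{eq:MN} holds, $2^N\ge C_\epsilon$, and $M:=M(N)$ is attained at a point $z_n$ with $\abs{z_n}>n$.

For $x\ge0$, maximising $x^N\rme^{-6\epsilon x}$ and using \eqref{eq:MN} gives
\[
x^N\le\Big(\frac N{6\rme\epsilon}\Big)^N\rme^{6\epsilon x}\le\Big(\frac\rme6\Big)^NM\rme^{6\epsilon x}\le\frac M{C_\epsilon}\,\rme^{6\epsilon x}.
\]
We take $x=\abs{zw}^{p/2}\le(\abs z^p+\abs w^p)/2$ and obtain
\[
\abs{K(z,w)}\,\abs{zw}^{pN/2}\le M\exp\big(\kappa_n(\abs z^p+\abs w^p)\big).
\]
Together with the definition of $M$, this shows that
\[
\Phi(a,b):=M^{-1}K(\rme^{a/p},\rme^{b/p})\,\rme^{N(a+\overline b)/2}
\]
satisfies the hypotheses of Lemma~\ref{lem:Slit} with the parameters $\kappa_n$ and $\sigma_n$.

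Now set
\[
e_n(\zeta):=\abs{u(z_n)}^{-1/2}(1+\zeta/s_n)^{N/2}\rme^{-\sigma_n\zeta/2},
\]
so that $\abs{V_n(0,0)}=1$. Choose $a_n$ with $\rme^{a_n/p}=z_n$. For $\zeta,\omega\in B_{s_n}$, let $a:=a_n+\Log(1+\zeta/s_n)$ and $b:=a_n+\Log(1+\omega/s_n)$. Then $\abs{\Im(a-b)}<\pi$ and
\[
\abs{\rme^a-\rme^b}=\abs{\zeta-\omega},\qquad
\rme^{(a+\overline b)/2}=s_n\sqrt{1+\zeta/s_n}\,\sqrt{1+\overline\omega/s_n}.
\]
Since $M=\abs{u(z_n)}s_n^N\rme^{-\sigma_ns_n}$, we also have
\[
V_n(\zeta,\omega)=\Phi(a,b)\exp\big(-\sigma_ns_n-\sigma_n(\zeta+\overline\omega)/2\big).
\]
Lemma~\ref{lem:Slit} thus yields
\[
\log\abs{V_n(\zeta,\omega)}\le\kappa_n\abs{\zeta-\omega}-\frac{\sigma_n}2\Re\Big[s_n\Big(\sqrt{1+\zeta/s_n}-\sqrt{1+\overline\omega/s_n}\Big)^2\Big].
\]
Replace $\zeta$ and $\omega$ by $\sqrt{s_n}\,\xi+\zeta$ and $\sqrt{s_n}\,\xi+\omega$. The expression in square brackets then converges to $((\xi-\overline\xi)/2)^2=-(\Im\xi)^2$, uniformly on compact sets. As $\kappa_n\to\kappa$ and $\sigma_n\to\sigma\le2\kappa$, we obtain \eqref{eq:Peak}.
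\end{proof}

Kernels obeying such a bound have very few possible limits.

\begin{lemma}\label{lem:Rigid}
Let $F_n,G_n$ be holomorphic on $B_{r_n}$, where $r_n\to\infty$. Suppose that, for some $A>0$ and $\kappa\ge0$,
\[
\abs{K_{F_n,G_n}(\zeta,\omega)}\le(A+o(1))\,\rme^{\kappa\abs{\zeta-\omega}}
\]
uniformly on compact subsets of $\bbC^2$. Then, along a subsequence, $v_n:=\abs{F_n}^2-\abs{G_n}^2$ converges locally uniformly to a function $v$, and one of the following holds:
\begin{enumerate}
\item[(a)] $v$ is constant, and $W_{F_n,G_n}(0)\to0$;
\item[(b)] $v(\zeta)=\alpha\cos(2\Re(c\zeta)+\beta)$ with $\alpha>0$, $\beta\in\bbR$ and $0<\abs c\le\kappa$, and $\abs{W_{F_n,G_n}(0)}\to\alpha\abs c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernels are holomorphic in $(\zeta,\overline\omega)$. By Montel's theorem, a subsequence converges locally uniformly, with all derivatives, to a kernel $V$ with $\abs{V(\zeta,\omega)}\le A\rme^{\kappa\abs{\zeta-\omega}}$. Put $v(\zeta):=V(\zeta,\zeta)$. By Cauchy's estimates on unit bidiscs, $v$ and each of its derivatives are bounded on $\bbC$. The assertions about the Wronskians follow from \eqref{eq:Wronskian} once $v$ has the stated form. So we only need to determine $v$.

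We may assume that $v(\zeta_0)\ne0$ for some $\zeta_0$. After exchanging $F_n$ and $G_n$ if necessary, $v(\zeta_0)>0$. For large $n$, the functions
\[
\widetilde F_n:=\frac{\overline{F_n(\zeta_0)}F_n-\overline{G_n(\zeta_0)}G_n}{\sqrt{v_n(\zeta_0)}},\qquad
\widetilde G_n:=\frac{F_n(\zeta_0)G_n-G_n(\zeta_0)F_n}{\sqrt{v_n(\zeta_0)}}
\]
have the same kernel as $F_n,G_n$. The sequence $\widetilde F_n$ converges to the nonzero function $F:=V(\cdot,\zeta_0)/\sqrt{v(\zeta_0)}\in\calE_\kappa$. Since $\abs{\widetilde G_n}^2=\abs{\widetilde F_n}^2-v_n$ is locally bounded, a subsequence of $\widetilde G_n$ converges to an entire function $G$. Hence
\[
v=\abs F^2-\abs G^2,\qquad\partial\overline\partial v=\abs{F'}^2-\abs{G'}^2 .
\]
Apply \eqref{eq:Wronskian} to the pairs $(F,G)$ and $(F',G')$. It shows that the entire functions $W:=W_{F,G}$ and $Q:=W_{F',G'}$ are bounded, and therefore constant.

If $W=0$, then $G$ is a multiple of $F$. So $v$ is a nonzero multiple of $\abs F^2$, and it is constant by Liouville's theorem.

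Let $W\ne0$. Both $F$ and $G$ satisfy the identity $Wy''-W'y'+Qy=0$, which now reads $y''+c^2y=0$ with $c^2:=Q/W$. If $c=0$, then $F$ and $G$ are affine. In that case $v$ is a bounded polynomial in $\zeta,\overline\zeta$, hence constant. If $c\neq0$, then $F$ and $G$ are linear combinations of $\rme^{\pm\rmi c\zeta}$. Every nonzero combination has exponential type exactly $\abs c$, so $F\in\calE_\kappa$ implies $\abs c\le\kappa$. Moreover,
\[
v(\zeta)=\alpha_+\rme^{2\Im(c\zeta)}+\alpha_-\rme^{-2\Im(c\zeta)}+\alpha\cos(2\Re(c\zeta)+\beta)
\]
with $\alpha_\pm,\beta\in\bbR$ and $\alpha\ge0$. Boundedness of $v$ forces $\alpha_\pm=0$, and $v(\zeta_0)\ne0$ forces $\alpha>0$.
\end{proof}

\subsection{Main result: Phase retrieval from sets with sparse defects}

In the full version of the theorem, $\Lambda$ may be enlarged before \eqref{eq:D} is tested. Call a line $\ell$ \emph{sampled} if no nonzero function in $\calE_{2\kappa}$ vanishes on $\Lambda\cap\ell$. Let $\Lambda^+$ be the union of $\Lambda$ and of all gratings in which two consecutive lines are sampled. Every defect of $\Lambda$ is a defect of $\Lambda^+$, so the following result implies Theorem~\ref{thm:Intro}.

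\begin{theorem}[Main theorem]\label{thm:Main}
Let $f$ be entire with $\underline\tau(f)<\infty$, and let $g\in\calE_\kappa$, where $\kappa\in[0,\infty)$. Let $\Lambda\subset\bbC$ contain a uniformly discrete set of lower Beurling density greater than $2\underline\tau(f)/\pi$. Suppose that $\Lambda^+$ satisfies \eqref{eq:D}. Then $f\sim g$ if and only if $\abs f=\abs g$ on $\Lambda$.
\end{theorem}

\begin{proof}
One direction is trivial. For the other, suppose that $\abs f=\abs g$ on $\Lambda$ and $f\not\sim g$. By Theorem~\ref{thm:Earl}, $f\in\calE_\kappa$. Let $E:=\{z\in\bbC:\abs{f(z)}=\abs{g(z)}\}$.

\emph{Step 1: $E$ contains $\Lambda^+$.} We use the reflection argument of \cite{W}. Let $z^*$ denote the mirror image of $z$ in a line $\ell$. The function $z\mapsto K_{f,g}(z,z^*)$ lies in $\calE_{2\kappa}$ and vanishes on $E\cap\ell$. If $\ell$ is sampled, or if $\ell\subset E$, it follows that
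\[
f(z)\overline{f(z^*)}=g(z)\overline{g(z^*)},\qquad z\in\bbC .
\]
In particular, sampled lines lie in $E$. If $\ell'\subset E$ is a further line, the identity gives $z^*\in E$ for every $z\in\ell'$ other than the common zeroes of $f$ and $g$. These zeroes are isolated and $E$ is closed, so $E$ contains the mirror image of $\ell'$. By induction, $E$ contains every grating with two consecutive sampled lines.

\emph{Step 2: a limit of Wronskians.} Apply Proposition~\ref{prop:Peaks} with $p=1$. Then $s_n=\abs{z_n}$, and $\psi_n(\zeta)=z_n+\zeta z_n/\abs{z_n}$ is a rigid motion of the plane. For $\zeta\in B_{s_n}$, the function $v_n:=\abs{F_n}^2-\abs{G_n}^2$ vanishes at $\zeta$ if and only if $\psi_n(\zeta)\in E$. By \eqref{eq:Wronskian}, \eqref{eq:Peak} and Cauchy's estimates on the bidisc $\abs\zeta,\abs\omega\le1$,
\[
\abs{W_{F_n,G_n}(\sqrt{s_n}\,\xi)}\le\sqrt2\exp\big(2\kappa+\kappa(\Im\xi)^2+o(1)\big),
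\]
locally uniformly in $\xi$. After passing to a subsequence, the functions $\xi\mapsto W_{F_n,G_n}(\sqrt{s_n}\,\xi)$ converge locally uniformly to an entire function $W$ with
\begin{equation}\label{eq:Wgrowth}
\abs{W(\xi)}\le C\rme^{\kappa(\Im\xi)^2},\qquad\xi\in\bbC .
\end{equation}

Suppose that $\xi_n\to\xi$ along some subsequence. By \eqref{eq:Peak}, Lemma~\ref{lem:Rigid} applies to the translates $F_n(\sqrt{s_n}\,\xi_n+\cdot)$ and $G_n(\sqrt{s_n}\,\xi_n+\cdot)$. Their Wronskians at the origin tend to $W(\xi)$. So alternative (a) of the lemma occurs if $W(\xi)=0$, and alternative (b) occurs if $W(\xi)\ne0$.

\emph{Step 3: $W(0)\ne0$.} Take $\xi_n=0$. Under alternative (a), a subsequence of $v_n$ tends locally uniformly to a constant, which is $\pm1$ because $\abs{v_n(0)}=1$. Then $E$ misses arbitrarily large discs. This is impossible because $\Lambda$ is relatively dense. Hence (b) holds, so that $W(0)\ne0$ and $\kappa>0$. For $\kappa=0$, the proof is already complete.

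\emph{Step 4: defects produce zeroes of $W$.} By \eqref{eq:D}, there are $R,\delta,\eta>0$ such that $S:=S_{R,\delta}(\Lambda^+)$ satisfies
\[
\limsup_{z\to\infty}\frac{\dist(z,S)}{\sqrt{\abs z}}<\eta<\frac1{\sqrt\kappa}.
\]
We claim that every closed disc of radius $\eta$ contains a zero of $W$.

Let $\xi_0$ be the centre of such a disc. As $\abs{\psi_n(\sqrt{s_n}\,\xi_0)}/s_n\to1$, for large $n$ there is a defect $w_n\in S$ of the form $w_n=\psi_n(\sqrt{s_n}\,\xi_n)$ with $\abs{\xi_n-\xi_0}\le\eta$. Along a subsequence, $\xi_n$ tends to a point $\xi$ of the disc.

Suppose that $W(\xi)\ne0$. Along a further subsequence, $v_n(\sqrt{s_n}\,\xi_n+\cdot)$ then converges locally uniformly to a function whose zero set is a $\kappa$-grating $L$. For large $n$ in this subsequence, $v_n(\sqrt{s_n}\,\xi_n+\cdot)$ has no zero in the compact set $\{\zeta:\abs\zeta\le R,\ \dist(\zeta,L)\ge\delta\}$. Thus every point of $E\cap B_R(w_n)$ is at distance less than $\delta$ from the $\kappa$-grating $\psi_n(\sqrt{s_n}\,\xi_n+L)$. As $\Lambda^+\subset E$, this contradicts $w_n\in S$. Hence $W(\xi)=0$, and the claim follows.

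\emph{Step 5: counting the zeroes.} Let $n_W(r)$ be the number of zeroes of $W$ in $\abs\xi\le r$. By Step~4, the closed discs of radius $\eta$ around these zeroes cover $B_{r-\eta}$. Comparing areas gives $n_W(r)\ge(r-\eta)^2/\eta^2$ for $r>\eta$. Since $W(0)\neq0$, Jensen's formula and \eqref{eq:Wgrowth} yield
\[
(1+o(1))\frac{r^2}{2\eta^2}\le\int_0^r\frac{n_W(t)}t\dd t\le\frac{\kappa r^2}{2\pi}\int_0^{2\pi}\sin^2\theta\dd\theta+O(1)=\frac{\kappa r^2}2+O(1).
\]
Therefore $\kappa\eta^2\ge1$, contrary to the choice of $\eta$.
\end{proof}

\begin{remark}
Multiplying $f$ and $g$ by $\rme^{az}$ changes neither $\underline\tau(f)$ nor the set on which their moduli agree. As in \cite[Remark~2]{W}, it therefore suffices that the indicator diagram of $g$ lies in some closed disc of radius $\kappa$.
\end{remark}

\subsection{Geometric criteria and applications to Gabor phase retrieval}\label{sec:Geometry}

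We now give concrete conditions under which the main theorem applies.

\begin{proposition}\label{prop:Criteria}
A relatively dense set $\Lambda\subset\bbC$ satisfies \eqref{eq:D} if $\kappa=0$. For $\kappa>0$, it does so in each of the following cases.
\begin{enumerate}
\item $\rho(\Lambda)<\pi/(4\kappa)$.
\item $\Lambda$ is uniformly recurrent and lies in no $\kappa$-grating.
\item There are a shifted lattice $\Gamma$ which lies in no $\kappa$-grating and a number $\epsilon<\pi/(8\kappa)$ such that every point of $\Gamma$ is within distance $\epsilon$ of a point of $\Lambda$.
\item There are $A>0$, $\ell<\pi/(2\kappa)$ and $\eta<1/\sqrt\kappa$ such that, for all large $z$, the set $\Lambda\cap B_{\eta\sqrt{\abs z}}(z)$ contains the vertices of a triangle of area at least $A$ and diameter at most $\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\kappa=0$, there are no $\kappa$-gratings, and every point is a defect. Let $\kappa>0$ and $d_0:=\pi/(2\kappa)$. We use two observations.

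First, if $L$ is a grating of spacing at least $2T$ and $w\in\bbC$, then some point $z$ with $\abs{z-w}\le T$ has $\dist(z,L)\ge T$.

Second, let $X$ be relatively dense, $r_n\to\infty$ and $\epsilon_n\to\epsilon\ge0$. Suppose that $X\cap B_{r_n}$ lies within distance $\epsilon_n$ of a $\kappa$-grating $L_n$. Then $X$ lies within distance $\epsilon$ of a $\kappa$-grating. Indeed, the spacings of the $L_n$ are bounded by the first observation. So their spacings, directions and offsets converge along a subsequence.

\begin{enumerate}
\item Choose $\rho'$ with $\rho(\Lambda)<\rho'<d_0/2$. By the first observation with $T=d_0/2$, every sufficiently large $w$ is a $(d_0,d_0/2-\rho')$-defect.

\item By the second observation with $X=\Lambda$, $r_n=n$ and $\epsilon_n=1/n$, the origin is an $(R,\delta)$-defect for some $R,\delta>0$. Every $w$ with $(\Lambda\cap B_R)+w\subset\Lambda+B_{\delta/2}$ is then an $(R+\delta,\delta/2)$-defect. These points are relatively dense.

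\item It suffices to show that $\Gamma\subset S_{n,1/n}(\Lambda)$ for some $n$. Otherwise, choose $\gamma_n\in\Gamma\setminus S_{n,1/n}(\Lambda)$ for each $n$. The lattice $\Gamma_0:=\Gamma-\gamma_n$ does not depend on $n$, and $\Gamma_0\cap B_{n-\epsilon}$ lies within distance $\epsilon+1/n$ of a $\kappa$-grating. By the second observation, $\Gamma_0$ lies within distance $\epsilon$ of a grating $z_0+\rme^{\rmi\theta}(d\bbZ+\rmi\bbR)$ with $d\ge d_0>4\epsilon$. The character
\[
\chi(\gamma):=\exp\big(2\pi\rmi\Re(\rme^{-\rmi\theta}\gamma)/d\big),\qquad\gamma\in\Gamma_0,
\]
therefore takes its values in an arc of length $4\pi\epsilon/d<\pi$. The convex hull of this arc stays away from zero, whereas the averages of the powers of a unimodular number other than $1$ tend to zero. So $\chi=1$. This means that $\Gamma$ lies in a grating of spacing $d$, a contradiction.

\item Choose $\delta>0$ with $\ell+2\delta<d_0$ and $2\delta\ell<A$. Suppose that the vertices of one of the triangles are all within distance $\delta$ of a $\kappa$-grating. Then they are within distance $\delta$ of a single line of it, so the area of the triangle is at most $2\delta\ell<A$. This is impossible. Hence each vertex is a $(d_0,\delta)$-defect, and \eqref{eq:D} follows from $\kappa\eta^2<1$.\qedhere
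\end{enumerate}
\end{proof}

\begin{remark}[The two-ray theorem]\label{rem:Rays}
Suppose that $\Lambda$ contains uniformly discrete sequences $z_j+t_{j,n}\rme^{\rmi\theta}$, $j=1,2$, with $t_{j,n}>0$, on two parallel lines at distance $d>0$, where $2\kappa d<\pi$. Suppose also that
\begin{equation}\label{eq:Fuchs}
\limsup_{r\to\infty}r^{-2\kappa'/\pi}\exp\Big(\sum_{t_{j,n}<r}\frac1{t_{j,n}}\Big)=\infty,\qquad j=1,2,
\end{equation}
for some $\kappa'>\kappa$. Fuchs' theorem \cite[Section~9.5]{Boas} says that no nonzero entire function which is $O(\rme^{2\kappa'\abs z})$ vanishes on such a sequence. So both lines are sampled, and $\rho(\Lambda^+)\le d/2$. By item~1, applied to $\Lambda^+$, Theorem~\ref{thm:Main} contains \cite[Theorem~5]{W}, with the same bound on $d$.

In \cite{W}, condition \eqref{eq:Fuchs} is written with $\kappa'=\kappa$. This suffices if $f$ and $g$ are $O(\rme^{\kappa\abs z})$, and for $\kappa=0$ no rays are needed. For general $f,g\in\calE_\kappa$ with $\kappa>0$, however, this borderline case has to be excluded. To see this, let $t_k:=\frac\pi{2\kappa}\lceil k\log k\rceil$ and $P(z):=\prod_{k\ge2}(1-z^2/t_k^2)$, which has exponential type zero. Multiply $\cos\kappa z$ and $\sin\kappa z$ by $P(z)P(z-\rmi d)$. The products have equal moduli on $\frac\pi{4\kappa}+\frac\pi{2\kappa}\bbZ+\rmi d\bbZ$ and at the points $t_k$ and $t_k+\rmi d$. Since $\sum1/t_k=\infty$, this set satisfies \eqref{eq:Fuchs} with $\kappa'=\kappa$ on the rays $(0,\infty)$ and $\rmi d+(0,\infty)$.
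\end{remark}

For uniformly recurrent sets, the problem is now settled.

\begin{corollary}\label{cor:Recurrent}
Let $\Lambda$ be uniformly discrete and uniformly recurrent with $D^-(\Lambda)>0$, and let $\kappa\ge0$. The following are equivalent.
\begin{enumerate}
\item Whenever $g\in\calE_\kappa$, $f$ is entire with $2\underline\tau(f)<\pi D^-(\Lambda)$, and $\abs f=\abs g$ on $\Lambda$, we have $f\sim g$.
\item $\Lambda$ lies in no $\kappa$-grating.
\end{enumerate}
If $\Lambda$ is a shifted lattice whose shortest nonzero period has length $m$, both are equivalent to $2\kappa\cdot\covol(\Lambda)<\pi m$.
\end{corollary}

\begin{proof}
Item~2 implies item~1 by Theorem~\ref{thm:Main} and Proposition~\ref{prop:Criteria}. The converse follows from \eqref{eq:cos}. A shifted lattice lies in a translate of $\rme^{\rmi\theta}(d\bbZ+\rmi\bbR)$ if and only if $\rme^{\rmi\theta}/d$ belongs to the dual of its period lattice. In the plane, the dual lattice is obtained by a quarter turn and division by the covolume. So the largest possible spacing is $\covol(\Lambda)/m$.
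\end{proof}

For the hexagonal lattice of side $a$, for instance, the exact condition is $\sqrt3\,\kappa a<\pi$, whereas \cite[Corollary~2]{W} requires $2\kappa a<\pi$.

The covering criterion extends to all finite orders.

\begin{theorem}\label{thm:Cover}
Let $p>0$, $\kappa\ge0$ and $f,g\in\calE_{p,\kappa}$. Let $\Lambda\subset\bbC$ be such that
\[
\rho_p:=\limsup_{z\to\infty}p\abs z^{p-1}\dist(z,\Lambda)
\]
is finite and $4\kappa\rho_p<\pi$. Then $f\sim g$ if and only if $\abs f=\abs g$ on $\Lambda$.
\end{theorem}

\begin{proof}
Suppose that $\abs f=\abs g$ on $\Lambda$ and $f\not\sim g$. Apply Proposition~\ref{prop:Peaks} with $\xi=0$, and then Lemma~\ref{lem:Rigid}. Along a subsequence, $v_n=\abs{F_n}^2-\abs{G_n}^2$ converges locally uniformly to a function $v$ with $\abs{v(0)}=1$. The zero set of $v$ is empty or is a grating of spacing greater than $2\rho_p$. So there is a point $\zeta_0$ such that $v$ has no zero in the disc $\abs{\zeta-\zeta_0}\le\rho_p$.

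Since $\psi_n(\zeta_0)/z_n\to1$, there are $\lambda_n\in\Lambda$ with
\[
\abs[\Big]{\frac{\lambda_n}{z_n}-\Big(1+\frac{\zeta_0}{s_n}\Big)^{1/p}}=\frac{\abs{\lambda_n-\psi_n(\zeta_0)}}{\abs{z_n}}\le\frac{\rho_p+o(1)}{p\,s_n}.
\]
Put $\zeta_n:=s_n((\lambda_n/z_n)^p-1)$. For large $n$, we have $\psi_n(\zeta_n)=\lambda_n$, and hence $v_n(\zeta_n)=0$. As the derivative of $w\mapsto w^p$ at $w=1$ is $p$, we also have $\abs{\zeta_n-\zeta_0}\le\rho_p+o(1)$. Any limit point of $(\zeta_n)$ is thus a zero of $v$ in the above disc, a contradiction.
\end{proof}

By \eqref{eq:Bargmann}, the Bargmann transform of every signal lies in $\calE_{2,\pi/2}$. Theorem~\ref{thm:Main}, and Theorem~\ref{thm:Cover} with $p=2$ and $\kappa=\pi/2$, therefore translate as follows.

\begin{corollary}\label{cor:Gabor}
Let $f,g\in L^2(\bbR)$ satisfy $\abs{\calG f}=\abs{\calG g}$ on $\Lambda\subset\bbR^2$. Then $f\sim g$ in each of the following cases.
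\begin{enumerate}
\item $\calB g\in\calE_\kappa$, and $\Lambda$ is uniformly discrete, has $D^-(\Lambda)>1$ and satisfies \eqref{eq:D}.
\item $\limsup_{z\to\infty}\abs z\dist(z,\Lambda)<1/4$.
\end{enumerate}
\end{corollary}

\begin{example}[One set for all types]
Let $0<2\epsilon<a<1$, $X:=\{an+\epsilon\sin n:n\in\bbZ\}$ and $\Lambda:=X\times X$. This set is uniformly discrete and has density $a^{-2}>1$. It is uniformly recurrent, because the integers close to $2\pi\bbZ$ have bounded gaps. If $\Lambda$ lay in a grating, then $X$ would lie in an arithmetic progression. But the gaps $a+2\epsilon\sin(\frac12)\cos(n+\frac12)$ of $X$ take infinitely many values in a bounded interval. So $\Lambda$ satisfies \eqref{eq:D} for every $\kappa$. Thus every signal whose Bargmann transform has finite exponential type is determined in $L^2(\bbR)$ by its Gabor magnitudes on $\Lambda$.
\end{example}

\subsection{On the sharpness of the hypotheses}\label{sec:Sharp}

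The following examples are all built from the counterexamples of \cite{AW}.

\begin{proposition}\label{prop:Sharp}
Let $\kappa>0$. For each of the properties 1--3, there are a uniformly discrete set $\Lambda$ of arbitrarily large lower density with that property and functions $f\not\sim g$ in $\calE_\kappa$ with $\abs f=\abs g$ on $\Lambda$.
\begin{enumerate}
\item $\rho(\Lambda)$ is as close to $\pi/(4\kappa)$ as we please.
\item $\Lambda$ is obtained from a lattice which lies in no $\kappa$-grating by moving each point by exactly $\pi/(8\kappa)$.
\item $\Lambda$ satisfies \eqref{eq:D} with $206$ in place of $1$.
\end{enumerate}
Moreover, for every $C>1/4$ there are a discrete set $\Lambda$ with $\limsup_{z\to\infty}\abs z\dist(z,\Lambda)\le C$ and signals $f\not\sim g$ in $L^2(\bbR)$ with $\abs{\calG f}=\abs{\calG g}$ on $\Lambda$.
\end{proposition}

\begin{proof}
Let $d_0:=\pi/(2\kappa)$, and let $0<h<d_0/2$ be small. In items~1 and~2, the set $\Lambda$ will lie in a $\kappa$-grating, so that \eqref{eq:cos} provides $f$ and $g$.
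\begin{enumerate}
\item The lattice $d_0\bbZ+\rmi h\bbZ$ has covering radius $\frac12\sqrt{d_0^2+h^2}$.

\item The lattice generated by $(d_0+\rmi h)/2$ and $\rmi h$ has covolume $hd_0/2$, and its shortest period has length $h$. By Corollary~\ref{cor:Recurrent}, it lies in no $\kappa$-grating. Move the points with real part in $d_0\bbZ$ to the right by $d_0/4$, and all other points to the left by $d_0/4$. The result is $d_0/4+d_0\bbZ+\rmi(h/2)\bbZ$.

\item Let $A:=12/\kappa$ and
\[
H_0(z):=\prod_{k=1}^\infty\Big(1-\Big(\frac z{Ak^2}\Big)^k\Big).
\]
With $x:=\sqrt{\abs z/A}$, we have $\log\abs{H_0(z)}\le\sum_k\log(1+(x/k)^{2k})$. Each term with $k\le2x$ is at most $\log2+2x/\rme$, and the other terms sum to at most $1$. So $H_0$ has exponential type at most $2/A=\kappa/6$. Put $H(z):=H_0(z)H_0(z-1/\kappa)H_0(z-\rmi/\kappa)$ and
\[
f(z):=H(z)\cos(\kappa z/2),\qquad g(z):=H(z)\sin(\kappa z/2).
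\]
These functions lie in $\calE_\kappa$, and $f\not\sim g$. Their moduli agree on the grating $\cos(\kappa\Re z)=0$ and on the set $T:=Z+\{0,1/\kappa,\rmi/\kappa\}$, where $Z$ is the zero set of $H_0$.

The set $Z$ consists of $k$ equally spaced points on each circle $\abs z=Ak^2$. Its points are at least $3A$ apart, and their separation tends to infinity with $k$. Moreover,
\[
\dist(z,Z)\le(1+\pi+o(1))\sqrt{A\abs z}.
\]
Take a shifted lattice of large density in the grating, remove its points within distance $1/\kappa$ of $T$, and add $T$. The resulting set $\Lambda$ is uniformly discrete and has the same density as the lattice. The triangles forming $T$ have area $1/(2\kappa^2)$ and diameter $\sqrt2/\kappa<d_0$. By the proof of item~4 of Proposition~\ref{prop:Criteria}, $Z\subset S_{d_0,\delta}(\Lambda)$ for some $\delta>0$. Finally, $\kappa A(1+\pi)^2<206$.
\end{enumerate}

For the last assertion, let $b:=\pi/(8C)<\pi/2$. The functions $\cos(bz^2)$ and $\sin(bz^2)$ lie in $\calF^2(\bbC)$. Their moduli agree on the conjugation invariant set $E:=\{z:\cos(2b\Re z^2)=0\}$. This is the preimage under $z\mapsto z^2$ of a grating of covering radius $\pi/(4b)$. Hence
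\[
\limsup_{z\to\infty}\abs z\dist(z,E)\le\frac\pi{8b}=C.
\]
Choose a discrete set $\Lambda\subset E$ with $\dist(z,\Lambda)\le(1+\abs z)^{-2}$ for all $z\in E$, and apply $\calB^{-1}$ to the two functions.
\end{proof}

\begin{remark}
The functions $\cos(\kappa z^p)$ and $\sin(\kappa z^p)$ show in the same way that Theorem~\ref{thm:Cover} is sharp for every $p\in\bbN$. We have not determined the best constant in \eqref{eq:D}, which lies between $1$ and $206$. We also leave open whether item~2 of Corollary~\ref{cor:Gabor} holds when the upper limit equals $1/4$.
\end{remark}

\end{document}
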